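\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}

\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\AMPC}{\ensuremath{\mathsf{AMPC}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\thr}{\operatorname{thr}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcounter{alg}
\newenvironment{alg}[1]{\refstepcounter{alg}%
\begin{tcolorbox}[colback=white,arc=0pt,boxrule=0.8pt]%
\textbf{Algorithm \thealg.} #1\par\smallskip\hrule\smallskip}{\end{tcolorbox}}
\setlist{itemsep=1pt,topsep=3pt}

\title{Deterministic Symmetry Breaking in Constant Adaptive Rounds}
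\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Adaptive Massively Parallel Computation} (\AMPC{}) model, randomized
algorithms find a maximal independent set or a maximal matching in $O(1)$ rounds,
while the known deterministic bound for general graphs is $O(\log n)$. We give two
deterministic $O(1)$-round algorithms for these problems. Both work on all graphs
and use $O(n^\epsilon)$ space per machine, for any constant $\epsilon>0$. The first
uses $O((m+n)n^\delta)$ total space for any constant $\delta>0$, and is non-uniform:
each machine holds advice that depends only on $n$ and $m$. The second is uniform and
uses polynomial total space. It also yields $(\Delta+1)$-vertex coloring and
$(2\Delta-1)$-edge coloring in $O(1)$ rounds.

Both algorithms come from a general theorem about the model. A sequence of $n^\gamma$
approximate comparisons of global averages, each depending on the outcomes of the
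earlier ones, can be carried out deterministically in $O(1)$ rounds. Here $\gamma>0$
is a small constant, and each averaged term must be computable in time $n^\gamma$.
The uniform version is proved by an unconditional hardness-versus-randomness argument
in which either outcome solves the problem.
\end{abstract}

\section{Introduction}

The \AMPC{} model of Behnezhad, Dhulipala, Esfandiari, \L{}\k{a}cki, Mirrokni and
Schudy~\cite{ampc} adds one feature to Massively Parallel Computation (\MPC{}). A
machine may read the data written in the previous round, and may choose each address
after seeing the earlier answers. With this feature they found a maximal independent
set (MIS) in $O(1)$ rounds using $n^\epsilon$ space per machine, and they asked about
maximal matching, vertex coloring and edge coloring. Constant-round algorithms for
maximal matching followed~\cite{ampc2,beh21}, and the two coloring problems reduce to
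MIS at a polynomial cost in total space.

All these algorithms are randomized. They run the greedy algorithm in a random order,
for which the fate of a typical vertex depends on few other vertices~\cite{no,yyi}.
For a prescribed order, computing the greedy MIS is $\mathsf{P}$-complete~\cite{cook}.

To our knowledge, the best deterministic bounds for these problems on general graphs
are the ones inherited from \MPC{}, and for MIS and matching they are logarithmic.
The reason is the method of conditional expectations, which spends one global
aggregation on every $O(\log n)$ bits of the random seed. Each aggregation depends on
the previous one. Adaptivity does not obviously help here, since the shared memory is
read-only during a round and machines cannot confer between two decisions.

In this work we show that adaptivity alone gives constant round complexity.

\subsection{Our contribution}

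We prove two theorems. The hidden constants depend on $\epsilon$ and $\delta$.

\begin{theorem}\label{thm:advice}
For all constants $\epsilon,\delta\in(0,1)$, there is a deterministic non-uniform
\AMPC{} algorithm that finds an MIS, or a maximal matching, of any graph with $n$
vertices and $m$ edges in $O(1)$ rounds. It uses $O(n^\epsilon)$ space per machine and
$O((m+n)n^\delta)$ total space. Each machine holds $O(n^\epsilon)$ words of advice
that depend only on $n$, $m$ and the index of the machine.
\end{theorem}

\begin{theorem}\label{thm:uniform}
For every constant $\epsilon\in(0,1)$, there is a deterministic uniform \AMPC{}
algorithm that finds an MIS, or a maximal matching, of any $n$-vertex graph in $O(1)$
rounds. It uses $O(n^\epsilon)$ space per machine, polynomial-time local computation,
and $n^{O(1)}$ total space.
\end{theorem}

Figure~\ref{fig:results} compares these results with earlier work. We also note that
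Adleman's argument~\cite{adleman}, applied to the algorithm of~\cite{ampc}, gives a
non-uniform algorithm with $\widetilde O((m+n)^2)$ total space.
Theorem~\ref{thm:advice} lowers the overhead of that argument from $m+n$ to
$n^\delta$, and Theorem~\ref{thm:uniform} removes the advice. We do not obtain both
improvements in one algorithm. Neither algorithm attains the total space
$(m+n)\polylog n$ that~\cite{ampc} takes as the default.

\begin{figure}[h]
\centering\small
\begin{tabular}{l|c|c|c}
\toprule
 & \textbf{Previous deterministic} & \multicolumn{2}{c}{\textbf{Total space for $O(1)$ rounds}}\\
\textbf{Problem} & \textbf{round complexity} & with advice & uniform\\
\midrule
Maximal independent set & $O(\log\Delta+\log\log\log n)$ \cite{cdp20,cdp21a} & $O(Nn^\delta)$ & $n^{O(1)}$\\
Maximal matching & $O(\log\Delta+\log\log\log n)$ \cite{cdp20,cdp21a} & $O(Nn^\delta)$ & $n^{O(1)}$\\
$(\Delta+1)$-vertex coloring & $O(\log\log\log n)$ \cite{cdp21b} & $O(N\Delta^2n^\delta)$ & $n^{O(1)}$\\
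$(2\Delta-1)$-edge coloring & $O(\log\log\log n)$ via \cite{cdp21b} & $O(N\Delta^2n^\delta)$ & $n^{O(1)}$\\
\bottomrule
\end{tabular}
\caption{\label{fig:results}Deterministic algorithms with $O(n^\epsilon)$ space per
machine. Here $N=m+n$ and $\Delta$ is the maximum degree. The previous bounds hold
already in \MPC{}. Faster algorithms were known for MIS and matching when
$\Delta=2^{\log^{o(1)}n}$~\cite{cdp21a}, and deterministic \AMPC{} algorithms were
known for coloring graphs of small arboricity~\cite{lmpu}.}
\end{figure}

The main step is Theorem~\ref{thm:tree}, which does not mention graphs. It says that
$n^{\Omega(1)}$ successive decisions, each based on the approximate value of a global
average, can be made deterministically in $O(1)$ rounds. We use it to run the method
of conditional expectations for polynomially many steps and construct an order for the
greedy algorithm. The potential that guides the choice measures both the progress of
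the algorithm and the cost of simulating it locally. Keeping that cost small is what
makes the next average easy to sample.

\myparagraph{Relation to earlier techniques.}
The local simulation of the greedy algorithm is due to Nguyen and Onak~\cite{no} and
Yoshida, Yamamoto and Ito~\cite{yyi}. Dalirrooyfard, Makarychev and
Mitrovi\'c~\cite{dmm24,dmm26} analyzed such simulations with potential functions, and
discarded vertices that exceed a query budget. Lemma~\ref{lem:drift} is an argument of
this kind. The committees of Section~\ref{sec:advice} resemble those used for leader
election~\cite{kssv}.

Section~\ref{sec:uniform} uses random thresholds as in Saks and Zhou~\cite{sz}. Hoza
and Klivans~\cite{hk} use this idea to answer adaptive estimation queries with $O(1)$
fresh random bits per query, which is too many for us to enumerate. We obtain the
thresholds from a Nisan--Wigderson generator~\cite{nw,stv} applied to the
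arithmetization~\cite{gkr} of a slow computation. Learning such a computation layer by
layer when the generator fails is the bootstrapping method of Chen and
Tell~\cite{ct}, which builds on~\cite{iw}. Win--win arguments that replace a
distinguisher by an explicit predictor were developed for small-space computation
in~\cite{dpt,lpt,dptw}. In our setting the slow computation solves the very problem
that we want to derandomize, and the learning fits into one round on one machine.

\subsection{Organization of the Paper}
Section~\ref{sec:model} describes the model and states the general theorem, and
Section~\ref{sec:prelims} lists the tools we use. The general theorem is proved with
advice in Section~\ref{sec:advice} and without advice in Section~\ref{sec:uniform}.
We apply it to MIS and matching in Section~\ref{sec:mis} and to coloring in
Section~\ref{sec:coloring}.

\section{Deterministic Computation in the \AMPC{} Model}\label{sec:model}

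There are machines with $S=O(n^\epsilon)$ words of space each. The \emph{total space}
is $S$ times their number. In each round a machine makes $O(S)$ adaptive reads from a
distributed data store (DDS) written in the previous round, and makes $O(S)$ writes to
the next one. The DDS holds key-value pairs, and a missing key returns an empty answer.
Data needed later is copied from round to round. We take a word to be $a\log n$ bits,
for a constant $a$ large enough that a key or a value fits in one word.

An algorithm is \emph{uniform} if all machines run one polynomial-time program, given
the size of the input and their own index. In an algorithm \emph{with advice}, each
machine also holds $O(S)$ words that depend only on the size of the input and on its
index. Advice is available for free when machines are modeled as arbitrary functions,
as in the lower bounds of~\cite{cmt}.

\subsection{Threshold trees}

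Let $\gamma>0$ be a constant and let $\Lambda=\Theta(n^\gamma)$ be a power of two. A
\emph{threshold tree} has a node for every binary string $\nu$ of length less than
$\Lambda$. The node carries a function
\[
 f_\nu:\{0,1\}^b\to[-1,1],\qquad b\le a\log n,
\]
whose average we denote by $\mu_\nu$. The tree is given implicitly. A fixed word-RAM
program with read access to the DDS computes $f_\nu(z)$ from $\nu$ and $z$ in at most
$\Lambda$ steps. The result is a one-word numerator over a denominator common to the
whole tree.

A \emph{path} is a string $\pi\in\{0,1\}^\Lambda$, and $\pi_{<t}$ is its prefix of
length $t-1$. The \emph{violation} of $\pi$ is
\[
 \viol(\pi)=\max_{1\le t\le\Lambda}\,(1-2\pi_t)\,\mu_{\pi_{<t}},
\]
and $\pi$ is \emph{valid} if $\viol(\pi)\le1/\Lambda$. In words, a valid path takes
branch $1$ when the average is clearly positive and branch $0$ when it is clearly
negative.

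\begin{theorem}\label{thm:tree}
For all constants $\epsilon\in(0,1)$ and $a$ there is $\gamma_0>0$ such that, for every
constant $\gamma\in(0,\gamma_0]$, a valid path can be found deterministically in
$O(1)$ rounds with $O(n^\epsilon)$ space per machine in each of the following ways.
\begin{enumerate}[label=(\roman*)]
\item With advice, if the tree belongs to a fixed family of at most $2^M$ trees, where
$1\le M\le n^{O(1)}$. The advice depends only on the family. The total space is
$O(M\Lambda^8+n^\epsilon)$ in addition to the stored data.
\item Uniformly, with $n^{O(1)}$ total space.
\end{enumerate}
\end{theorem}

With randomness this is easy: one machine walks down the tree and estimates each
average by sampling. The obvious derandomization gives a different sample to each
machine, so that most machines are accurate at any fixed node. However, two accurate
machines can disagree whenever an average is close to zero. After $O(\log n)$ levels
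each machine may be alone on its path, and then the accuracy of the majority says
nothing about it.

\section{Preliminaries}\label{sec:prelims}

Graphs are simple and undirected, $N=m+n$, and logarithms are base two. We assume
throughout that $n$ is larger than a suitable constant. Sorting and prefix sums take
$O(1)$ deterministic rounds and linear total space, already in \MPC{}~\cite{gsz}. We
use them without further comment, together with the following three tools.

\begin{lemma}[Samples]\label{lem:sample}
Let $b'=O(\log n)$, let $c$ be a constant and let $1/n\le\rho<1$. There is a family of
$n^{O(1)}$ multisets of $\{0,1\}^{b'}$, each of size $O(\Lambda/\rho^2)$, with the
following property. For any $n^c$ functions from $\{0,1\}^{b'}$ to $[-1,1]$, some
member of the family estimates all their averages with error less than $\rho$. A
member can be generated from its index in $\polylog n$ time per element.
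\end{lemma}
\begin{proof}
Let $u\ge4$ be an even constant with $\gamma u/2>c$. Take
$s=\lceil4u\Lambda/\rho^2\rceil$ points that are uniform and $u$-wise independent. They
are the truncated values of a random polynomial of degree less than $u$ over a binary
field of polynomial size. By the tail bound of Bellare and Rompel~\cite{br}, a fixed
function has error at least $\rho$ with probability
$O((4u/(s\rho^2))^{u/2})=O(\Lambda^{-u/2})$. A union bound completes the proof.
\end{proof}

\begin{lemma}[Designs~\cite{nw}]\label{lem:design}
Let $\alpha\in(0,1)$ be a constant and let $\Lambda\le2^\ell$. In time
$2^{O(\ell/\alpha)}$ one can construct sets $D_1,\dots,D_\Lambda\subseteq[d]$ of size
$\ell$, with $d=O_\alpha(\ell)$, any two of which share at most $\alpha\ell$ elements.
\end{lemma}
\begin{proof}
Let $q=2^{\lceil2/\alpha\rceil}$. A word of $[q]^\ell$ agrees in at least $\alpha\ell$
positions with at most $2^\ell q^{(1-\alpha)\ell}\le q^\ell/2^\ell$ words. So a greedy
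search finds $\Lambda$ words whose pairwise agreements are smaller. View each word as
an $\ell$-element subset of $[\ell]\times[q]$.
\end{proof}

\begin{proposition}[List decoding~\cite{gs}]\label{pr:gs}
Given a finite field $\F$, a function $G:\F\to\F$ and $k\ge1$, one can list all
polynomials of degree at most $k$ that agree with $G$ on more than $\sqrt{k|\F|}$
points, deterministically and in time polynomial in $|\F|$.
\end{proposition}

\section{Warm-up: Threshold Trees with Advice}\label{sec:advice}

In this section we prove Theorem~\ref{thm:tree}(i). The advice consists of many
samples. For every tree in the family, most of them are accurate at \emph{all} nodes.
Each sample proposes a path, and a tournament selects one of the proposals.

Let $J=\Lambda^R$ be the smallest power of $\Lambda$ with $J\ge M\Lambda$. Then
$R=O(1)$ and $J\le M\Lambda^2$. Put $\rho=1/((2R+1)\Lambda)$. A \emph{judge} is a list
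of $s=\lceil8\Lambda/\rho^2\rceil=O(\Lambda^3)$ points of $\{0,1\}^b$. It is
\emph{honest} for a tree if, at every node $\nu$, the average of $f_\nu$ over the list
is within $\rho$ of $\mu_\nu$.

\begin{lemma}\label{lem:judges}
There are $J$ judges such that, for every tree in the family, at most $J/\Lambda$ of
them are not honest.
\end{lemma}
\begin{proof}
Choose all points independently and uniformly, and fix a tree. By Hoeffding's
inequality and a union bound over the nodes, a judge is not honest with probability at
most $2^{\Lambda+1}e^{-s\rho^2/2}\le2^{-\Lambda}$. Hence at least $J/\Lambda$ judges
are not honest with probability at most
$(e\Lambda2^{-\Lambda})^{J/\Lambda}\le4^{-M}$. There are at most $2^M$ trees.
\end{proof}

\begin{alg}{\textsc{Tournament}}\label{alg:tournament}
\begin{enumerate}[leftmargin=*]
\item Each judge walks down the tree, taking branch $1$ exactly when its estimate is
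positive. The $J$ resulting paths are the candidates of level $0$.
\item For $j=1,\dots,R$:
\begin{enumerate}
\item Split the candidates of level $j-1$ into $J/\Lambda^j$ groups of size $\Lambda$.
Split the judges into $J/\Lambda^j$ committees of size $\Lambda^j$, one per group.
\item Each judge estimates the violation of every candidate in its group.
\item In each group, promote to level $j$ a candidate with the smallest median estimate.
\end{enumerate}
\item Return the only candidate of level $R$.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:tournament}
With the judges of Lemma~\ref{lem:judges}, Algorithm~\ref{alg:tournament} returns a
valid path.
\end{lemma}
\begin{proof}
Let $x_j$ be the fraction of level-$j$ candidates with violation above $(2j+1)\rho$.
An honest judge proposes a path of violation at most $\rho$, so $x_0\le1/\Lambda$.

At any level, at most a $2/\Lambda$ fraction of the committees lack a strict majority
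of honest judges. In every other committee all medians are within $\rho$ of the true
violations, so the promoted candidate is within $2\rho$ of the best one in its group.
At most an $x_{j-1}$ fraction of the groups consist entirely of candidates with
violation above $(2j-1)\rho$. Thus $x_j\le x_{j-1}+2/\Lambda$, and
$x_R\le(2R+1)/\Lambda<1$. So the last candidate has violation at most
$(2R+1)\rho=1/\Lambda$.
\end{proof}

In each level a judge examines $\Lambda$ paths with $\Lambda$ nodes each, and evaluates
$O(\Lambda^3)$ terms per node. This takes $O(\Lambda^6)$ steps, which is
$O(n^\epsilon)$ for $\gamma\le\epsilon/6$. We give each machine
$\Theta(n^\epsilon/\Lambda^6)$ judges as its advice, and compute medians by sorting.
The total space is $O(J\Lambda^6+n^\epsilon)=O(M\Lambda^8+n^\epsilon)$, which proves
Theorem~\ref{thm:tree}(i).

\section{Threshold Trees without Advice}\label{sec:uniform}

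In this section we prove Theorem~\ref{thm:tree}(ii). Since polynomial total space lets
us check polynomially many paths, it suffices that one machine finds a valid path.

A machine needs thresholds that stay away from the true averages. We look for them in
the low-degree encoding of the slow, exact computation. If a line of this encoding
fails to provide good thresholds, then many of its values lie next to averages in the
tree, and a machine can recover the line by estimating those averages. If every line
fails, one machine can run the entire exact computation in compressed form.

We fix constants $\alpha,\beta\in(0,1/2)$ at the end of the section. Let
$h=\Theta(n^\beta)$ be a power of two, and assume that
\begin{equation}\label{eq:small}
 \Lambda^6\le h^\alpha .
\end{equation}
Let $\F$ be the field with $h^2$ elements, identified with $\{0,1\}^\ell$ for
$\ell=2\log h$. In bounds of the form $h^{O(1)}$, the exponent is an absolute constant.

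\myparagraph{Thresholds.}
Assign distinct thresholds $\thr(x)\in[0,1/\Lambda]$ to the elements $x\in\F$, equally
spaced at distance $\sigma=1/(\Lambda h^2)$. A sequence $s\in\F^\Lambda$ defines a path
$\pi(s)$: at step $t$, standing at node $\nu$, take branch $1$ exactly when
$\mu_\nu>\thr(s_t)$. This path is always valid. Step $t$ is \emph{close} if
$|\mu_\nu-\thr(s_t)|\le\sigma/4$, and $s$ is \emph{safe} if no step is close.

Given a multiset $X\subseteq\{0,1\}^b$, let $\textsc{Follow}(s)$ be the same walk with
each $\mu_\nu$ replaced by the average of $f_\nu$ over $X$. The procedure
$\textsc{Guess}(s_1,\dots,s_{t-1})$ takes the first $t-1$ steps of this walk, estimates
the average at the node it reaches, and returns an element of $\F$ whose threshold is
nearest to the estimate. We call $X$ \emph{accurate for $s$} if its error is less than
$\sigma/4$ at every node on $\pi(s)$.

\begin{lemma}\label{lem:guess}
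Let $X$ be accurate for $s$. If $s$ is safe, then $\textsc{Follow}(s)=\pi(s)$. If $t$
is the first close step of $s$, then $\textsc{Guess}(s_1,\dots,s_{t-1})=s_t$.
\end{lemma}
\begin{proof}
At a step that is not close, the estimate and the true average are on the same side of
the threshold. So the two walks agree until the first close step. At that step the
estimate is at distance less than $\sigma/2$ from $\thr(s_t)$.
\end{proof}

\myparagraph{Encoding the exact computation.}
The next lemma is the arithmetization of~\cite{gkr}.

\begin{lemma}\label{lem:polys}
There are polynomials $P_0,\dots,P_L:\F^\kappa\to\F$ of degree less than $2h$ in each
variable, and auxiliary tables, with the following properties.
\begin{enumerate}
\item $L\le\Lambda^4$, $\kappa=O(1)$, and $h^\kappa\le n^{a'}$ for a constant $a'\ge1$
that depends only on $a$.
\item The table of $P_0$ and the auxiliary tables can be written to the DDS in $O(1)$
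rounds with $n^{O(1)}$ total space.
\item For $j\ge1$, any value of $P_j$ can be computed in time $h^{O(1)}$ from at most
$h$ values of $P_{j-1}$ and at most one table entry.
\item The bits of a valid path are the values of $P_L$ at $\Lambda$ fixed points.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the path that takes branch $1$ exactly when $\mu_\nu>0$. We compute it by a
Boolean circuit whose input is the DDS, written as an array indexed by all keys. For
each of the $\Lambda$ levels, the circuit runs $2^b$ copies of the program for $f_\nu$
side by side and adds their results. One step of the program is a word operation or a
multiplexer over $n^{O(a)}$ cells, and has depth $\polylog n$. This is the standard
simulation of a PRAM~\cite{sv}. It gives a layered circuit of two-input NAND gates with
width $W=n^{O(a)}$ and depth $\Lambda^2\polylog n\le\Lambda^3$, in which the inputs of
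any gate can be computed in $\polylog n$ time.

Fix $H\subseteq\F$ with $|H|=h$, and index each layer by $H^k$, where $W\le h^k\le hW$.
Let $V_i:\F^k\to\F$ extend the values of layer $i$. Let $\omega_i:\F^{3k}\to\F$ extend
the indicator of the triples $(u,v,w)$ for which gate $u$ of layer $i$ has inputs $v$
and $w$. Both extensions have degree less than $h$ in each variable. Then
\[
 V_i(u)=\sum_{v,w\in H^k}\omega_i(u,v,w)\bigl(1-V_{i-1}(v)V_{i-1}(w)\bigr),
\]
because both sides have degree less than $h$ in each coordinate of $u$ and agree on
$H^k$.

Put $\kappa=3k$ and $P_0=V_0$. For each layer $i\ge1$, append to the list the summand
above, followed by the $2k$ polynomials obtained by summing out the coordinates of $v$
and $w$ one at a time. The last of these is $V_i$. We view all of them as polynomials
in $\kappa$ variables, and take the tables of the $\omega_i$ as the auxiliary tables.
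Properties 1, 3 and 4 follow. For property 2, there are polynomially many table
entries, and Lagrange interpolation expresses each as a sum of at most $h^\kappa$ terms
that are computable in time $h^{O(1)}$.
\end{proof}

A \emph{line} of $P_j$ is a univariate polynomial obtained by fixing all variables but
one. Lines have degree less than $2h$, and $P_0,\dots,P_L$ have $n^{O(1)}$ lines in
total.

\myparagraph{Decoding a line.}
Take the sets $D_1,\dots,D_\Lambda\subseteq[d]$ of Lemma~\ref{lem:design}, where
$d=O(\log n)$. For a \emph{seed} $y\in\{0,1\}^d$, each restriction $y|_{D_t}$ is an
element of $\F$. A line $g$ and a seed $y$ define the sequence
\[
 s(g,y)=\bigl(g(y|_{D_1}),\dots,g(y|_{D_\Lambda})\bigr).
\]
We call $g$ \emph{stuck} if $s(g,y)$ is not safe for any $y$.

A \emph{configuration} is a triple $(X,Y,Z_1)$ of multisets from the families of
Lemma~\ref{lem:sample}: $X\subseteq\{0,1\}^b$ for error $\sigma/4$,
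$Y\subseteq\{0,1\}^d$ for error $1/(2\Lambda)$, and $Z_1\subseteq\F$ for error $1/2$.
In each case $c$ is a sufficiently large constant. There are $n^{O(1)}$ configurations,
and $|X|=h^{O(1)}$, $|Y|=O(\Lambda^3)$ and $|Z_1|=O(\Lambda)$.

Let $y[t\gets x]$ be the seed obtained from $y$ by overwriting $y|_{D_t}$ with $x$. A
configuration determines the sets
\[
 Z_0=\bigl\{\,y[t\gets x]|_{D_i} : y\in Y,\ 1\le i<t\le\Lambda,\ x\in\F\,\bigr\}
 \qquad\text{and}\qquad Z=Z_0\cup Z_1 .
\]
For fixed $y$, $i$ and $t$, changing $x$ affects at most $\alpha\ell$ bits of the
restriction to $D_i$. Thus $|Z_0|\le|Y|\Lambda^2h^{2\alpha}$, and \eqref{eq:small}
gives $|Z|\le h^{3\alpha}$.

\begin{alg}{$\textsc{Decode}(g|_Z)$}\label{alg:decode}
\begin{enumerate}[leftmargin=*]
\item For each $y\in Y$ and $t\in[\Lambda]$:
\begin{enumerate}
\item For each $x\in\F$, let $G(x)$ be the result of \textsc{Guess} on the first $t-1$
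entries of $s(g,y[t\gets x])$. These entries are values of $g$ on $Z_0$.
\item List all polynomials of degree less than $2h$ that agree with $G$ on at least
$h^2/(2\Lambda)$ points.
\end{enumerate}
\item Return the first listed polynomial that agrees with $g$ on $Z_1$, or zero if
there is none.
\end{enumerate}
\end{alg}

By \eqref{eq:small} we have $h^2/(2\Lambda)>\sqrt{2h\cdot h^2}$. So
Proposition~\ref{pr:gs} applies, and \textsc{Decode} takes time $h^{O(1)}$.

\begin{lemma}\label{lem:decode}
There is a configuration in which $X$ is accurate for $s(g,y)$ for all lines $g$ and
seeds $y$, and $\textsc{Decode}(g|_Z)=g$ for every stuck line $g$.
\end{lemma}
\begin{proof}
We choose $X$, $Y$ and $Z_1$ in this order. The paths $\pi(s(g,y))$ are defined by the
true averages and contain $n^{O(1)}$ nodes in total. So Lemma~\ref{lem:sample} provides
a suitable $X$.

Let $g$ be stuck. Call a seed $y$ \emph{useful} for $g$ if there is a step $t$ that is
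the first close step of $s(g,y[t\gets x])$ for at least a $1/(2\Lambda)$ fraction of
the elements $x\in\F$. Every $s(g,y)$ has a close step, so some $t$ is the first close
step for at least a $1/\Lambda$ fraction of the seeds. If $y$ and $x$ are uniform, so
is $y[t\gets x]$. Therefore at least a $1/(2\Lambda)$ fraction of the seeds are useful.
By Lemma~\ref{lem:sample}, some $Y$ contains a useful seed for every stuck line.

Fix a stuck line $g$, a useful $y\in Y$ and the corresponding $t$. The $t$-th entry of
$s(g,y[t\gets x])$ is $g(x)$. By Lemma~\ref{lem:guess}, $G(x)=g(x)$ on at least
$h^2/(2\Lambda)$ points, so $g$ is listed.

The lists do not depend on $Z_1$. There are $n^{O(1)}$ pairs consisting of a stuck line
$g$ and a different polynomial $g'$ listed for it, and each such pair differs on more
than half of $\F$. By Lemma~\ref{lem:sample}, some $Z_1$ contains a point of
disagreement for every pair.
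\end{proof}

\myparagraph{Computing with sketches.}
The \emph{sketch} of $P_j$ is its restriction to $Z^\kappa$. Suppose that all lines of
$P_j$ are stuck and that the configuration is the one from Lemma~\ref{lem:decode}. Then
any value $P_j(x_1,\dots,x_\kappa)$ can be computed from the sketch, one coordinate at
a time. Given $P_j$ on $\{(x_1,\dots,x_{i-1})\}\times Z^{\kappa-i+1}$, decode the
$|Z|^{\kappa-i}$ lines in direction $i$ through these points and evaluate them at
$x_i$. This takes at most $\kappa|Z|^\kappa$ calls to \textsc{Decode}.

\begin{alg}{\textsc{FindPath}}\label{alg:findpath}
\begin{enumerate}[leftmargin=*]
\item Write the tables of Lemma~\ref{lem:polys} to the DDS.
\item Use one machine for each configuration, index $j\in\{0,\dots,L+1\}$,
axis-parallel line $\lambda$ in $\F^\kappa$, and seed $y$. This machine does the
following.
\begin{enumerate}
\item Read the sketch of $P_0$. For $i=1,\dots,j-1$, compute the sketch of $P_i$ from
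the sketch of $P_{i-1}$.
\item If $j\le L$, compute the restriction $g$ of $P_j$ to $\lambda$, from the sketch
of $P_{j-1}$ or, if $j=0$, from the table. Propose the path $\textsc{Follow}(s(g,y))$.
\item If $j=L+1$, compute from the sketch of $P_L$ the path encoded by $P_L$, and
propose it.
\end{enumerate}
\item Compute the violation of every proposed path exactly. Return the first valid one.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:findpath}
Some machine in Algorithm~\ref{alg:findpath} proposes a valid path.
\end{lemma}
\begin{proof}
Consider the machines with the configuration of Lemma~\ref{lem:decode}. Let $j$ be the
first index for which $P_j$ has a line that is not stuck, and let $j=L+1$ if there is
none. By induction and Lemma~\ref{lem:polys}(3), a machine with index $j$ computes the
sketches of $P_0,\dots,P_{j-1}$ correctly, and can evaluate these polynomials anywhere.

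If $j=L+1$, it proposes the path of Lemma~\ref{lem:polys}(4). Otherwise, take a line
$g$ of $P_j$ and a seed $y$ for which $s(g,y)$ is safe. The corresponding machine
computes $g$ correctly, and by Lemma~\ref{lem:guess} it proposes the valid path
$\pi(s(g,y))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}(ii)]
A machine in Step 2 computes at most $L$ sketches. A sketch has $|Z|^\kappa$ entries,
and each entry needs at most $h\kappa|Z|^\kappa$ calls to \textsc{Decode}. Including
the construction of the design, the running time is at most
\[
 |Z|^{2\kappa}\,h^{O(1/\alpha)}\le n^{6\alpha a'}\,h^{O(1/\alpha)} .
\]
Set $\alpha=\epsilon/(12a')$. Then choose $\beta$ so small that the second factor is at
most $n^{\epsilon/3}$, and finally choose $\gamma_0$ so that \eqref{eq:small} holds.
Each machine now runs in time $O(n^\epsilon)$, which also bounds its space and its
reads. Step 2 is therefore a single round on $n^{O(1)}$ machines. Step 3 evaluates
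polynomially many sums of $2^b$ terms each, which takes $O(1)$ rounds.
Lemma~\ref{lem:findpath} completes the proof.
\end{proof}

\section{Maximal Independent Set and Maximal Matching}\label{sec:mis}

We treat the two problems together. A \emph{partial solution} is an independent set or
a matching. Its \emph{residual graph} is obtained by deleting the independent set and
its neighbors, or by deleting the matched vertices. Let $K=\Theta(n^{\gamma/8})$ be a
power of two and let $\Lambda=K^8$, where $\gamma\le\min\{\gamma_0,1/2\}$. Our algorithm
repeats the following \emph{phase} a constant number of times.

\begin{lemma}\label{lem:phase}
Let $G=(V,E)$ be an induced subgraph of the input with maximum degree at most $\Delta$,
where $1\le\Delta\le n$. One can find a partial solution of $G$ in whose residual graph
the vertices of degree above $\Delta/\sqrt K$ have total degree at most
$60|E|/\sqrt K$. This takes $O(1)$ uniform deterministic rounds with $O(N\Lambda)$
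total space, plus finding a valid path in one threshold tree. The tree is determined by
$E$, $\Delta$ and the choice of problem.
\end{lemma}

We assume that $E\ne\emptyset$. Until Section~\ref{sec:together}, $\deg(u)$ is the
degree of $u$ in $G$.

\subsection{Classes}

We first divide the \emph{items} into classes. The items are the vertices for MIS and
the edges for matching. The aim is that a vertex rarely sees two items of one class.
For matching, the \emph{cost} of an assignment $\chi$ of classes is the number of pairs
of adjacent edges in the same class. For MIS it is
\[
 \Delta\cdot\bigl|\{uw\in E:\chi(u)=\chi(w)\}\bigr|
 +\sum_{u\in V}\bigl|\{\text{pairs of neighbors of $u$ in the same class}\}\bigr| .
\]

\begin{lemma}\label{lem:classes}
In $O(1)$ rounds with $O(NK)$ total space one can find an assignment of cost at most
$2|E|/K^2$ that uses $C$ classes, where $C$ is a power of two and
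$\Delta K^2\le C\le\Delta K^4$.
\end{lemma}
\begin{proof}
With a single class the cost is at most $2\Delta|E|$. Read the name of an item as a
polynomial over $\F_K$ with $c_0=O(1)$ coefficients. A point $x\in\F_K$ refines the
assignment by appending the value at $x$ to the class of each item. Two distinct items
have the same value at fewer than $c_0$ points, so some $x$ multiplies the cost by at
most $c_0/K$. We compute the costs of all $K$ refinements by sorting and keep the first
best one. Repeat this $r=O(1)$ times, where $r$ is the least integer with
$(K/c_0)^r\ge\Delta K^2$. Then $C=K^r\le\Delta K^3c_0^{r-1}\le\Delta K^4$.
\end{proof}

Next we define the \emph{good} edges and a table $p(u,c)$, which records whom vertex
$u$ consults when class $c$ is processed. An edge that is not good is \emph{bad}.

\myparagraph{Matching.}
An edge is good if no adjacent edge has the same class. We set $p(u,c)=w$ if $uw$ is a
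good edge of class $c$, and $p(u,c)=\emptyset$ if there is no such edge.

\myparagraph{MIS.}
A vertex is \emph{blocked} if it has a neighbor in its own class. An edge $uw$ is good
if neither endpoint is blocked, $w$ is the only neighbor of $u$ in class $\chi(w)$, and
$u$ is the only neighbor of $w$ in class $\chi(u)$. We set $p(u,c)=w$ if $uw$ is good
and $\chi(w)=c$. We set $p(u,c)=\emptyset$ if $u$ has no neighbor in class $c$, and
$p(u,c)=\bot$ in the remaining cases.

\medskip
In both cases the number of bad edges is at most twice the cost, and each entry $\bot$
can be charged to its own end of a bad edge. So the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item For every good edge $uw$ there is exactly one class $c$ with $p(u,c)=w$. Every
entry of $p$ that is a vertex arises in this way.
\item There are at most $4|E|/K^2$ bad edges and at most $8|E|/K^2$ entries $\bot$.
\end{enumerate}
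The table has at most $2|E|$ entries other than $\emptyset$. We compute them by sorting
and store them in the DDS, together with the sorted edge list and a flag marking each
good edge.

\subsection{A greedy process with bounded query cost}

Put $\tau=\lceil KC/\Delta\rceil$, so that $\tau\le2KC/\Delta\le2K^5$. We process a
sequence of classes $c_1,\dots,c_\tau$. The process maintains a set $A_t$ of
\emph{alive} vertices and a counter $Q_t(u)$ for every vertex. Initially $A_0=V$ and
$Q_0(u)=1$. At step $t$, every $u\in A_{t-1}$ is updated as follows.
\begin{itemize}
\item If $p(u,c_t)=\emptyset$, nothing changes.
\item If $p(u,c_t)=\bot$, then $u$ is \emph{dropped}.
\item If $p(u,c_t)=w$, then $Q_t(u)=\min\{K^2,\,Q_{t-1}(u)+Q_{t-1}(w)\}$. If
$Q_t(u)=K^2$, then $u$ is dropped. Otherwise, if $w\in A_{t-1}$, then $u$ is
\emph{covered}.
\end{itemize}
Dropped and covered vertices leave the alive set, and their counters never change
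again. Let $A^\bot_t$ be the set of vertices dropped by the second rule in the first
$t$ steps.

For MIS, the output consists of the unblocked vertices $w$ such that $\chi(w)=c_t$ and
$w\in A_{t-1}$ for some $t$. For matching, it consists of the good edges $uw$ such that
$\chi(uw)=c_t$ and $u,w\in A_{t-1}$ for some $t$.

\begin{lemma}\label{lem:partial}
The output is a partial solution, and its residual graph has no covered vertex.
\end{lemma}
\begin{proof}
Suppose that adjacent vertices $w$ and $u$ are output at steps $s\le t$. They are
unblocked, so their classes differ and $s<t$. At step $s$ both are alive and
$p(u,c_s)\in\{w,\bot\}$. Hence $u\notin A_s$, a contradiction. For matching, the good
edges of one class are disjoint, and both endpoints of an output edge leave the alive
set at once.

If $u$ is covered at step $t$, then $w=p(u,c_t)$ is alive and $uw$ is good. So the
vertex $w$, or the edge $uw$, is output.
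\end{proof}

The counter measures the cost of finding the state of a vertex recursively.

\begin{alg}{$\textsc{Status}(u,t)$}\label{alg:status}
\begin{enumerate}[leftmargin=*]
\item For $s=1,\dots,t$:
\begin{enumerate}
\item If $p(u,c_s)=\bot$, return ``in $A_t^\bot$''.
\item If $p(u,c_s)$ is a vertex $w$ and $\textsc{Status}(w,s-1)$ returns ``alive'',
return ``covered''.
\end{enumerate}
\item Return ``alive''.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:status}
Given $c_1,\dots,c_t$, a machine can compute $Q_t(u)$ and the state of $u$ after step
$t$ in time $O(K^2\tau)$.
\end{lemma}
\begin{proof}
Let $q$ be the number of calls made by $\textsc{Status}(u,t)$, including the first. We
claim that $\min\{q,K^2\}=Q_t(u)$, and that the answer is correct if $q<K^2$. We use
induction on $t$ and follow the loop. As long as $u\in A_{s-1}$, the number of calls
made before iteration $s$ is $Q_{s-1}(u)$. Indeed, suppose that $p(u,c_s)=w$. If
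$Q_{s-1}(u)+Q_{s-1}(w)<K^2$, then by induction the recursion on $w$ makes exactly
$Q_{s-1}(w)$ calls and answers correctly, so the loop does what the process does.
Otherwise the number of calls reaches $K^2$, and the process drops $u$ with counter
$K^2$. The entries $\emptyset$ and $\bot$ cause no calls. This proves the claim.

We therefore abort the whole recursion when it reaches $K^2$ calls, and in that case
report that $u$ was dropped by the third rule. Each call takes time $O(\tau)$ apart
from its subcalls.
\end{proof}

\myparagraph{The potential.}
Let $d_t(u)$ be the number of alive vertices joined to $u$ by a good edge, and let
$R_t(u)$ be the sum of $Q_t(w)$ over all good edges $uw$. Define
\[
 \Psi_t=\sum_{w\in V}Q_t(w)\,d_t(w)=\sum_{u\in A_t}R_t(u),
 \qquad
 \Gamma_t=\sum_{u\in A_t}\deg(u)\,d_t(u),
\]
and
\[
 \Phi_t=\sum_{u\in V}\deg(u)\Bigl(\mathbf 1[u\in A_t]+K\cdot\mathbf 1[u\in A^\bot_t]
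 +\frac{Q_t(u)}{K}\Bigr)+\frac{(\tau-t)\Delta}{KC}\,\Psi_t .
\]

\begin{lemma}\label{lem:drift}
Fix any $c_1,\dots,c_t$ with $t<\tau$, and let $c_{t+1}$ be uniformly random. Then
$\mathbb E[\Psi_{t+1}]\le\Psi_t$ and
\[
 \mathbb E[\Phi_{t+1}]\le\Phi_t-\frac{\Gamma_t}{C}+\frac{8\Delta|E|}{KC}.
\]
\end{lemma}
\begin{proof}
Let $u\in A_t$. By (P1), each good edge $uw$ is consulted by $u$ for exactly one class.
This raises the counter of $u$ by at most $Q_t(w)$, and it removes $u$ from the alive
set if $w$ is alive. Hence
\begin{equation}\label{eq:rates}
 \mathbb E[Q_{t+1}(u)-Q_t(u)]\le\frac{R_t(u)}{C},
 \qquad
 \Pr[u\notin A_{t+1}]\ge\frac{d_t(u)}{C}.
\end{equation}
Only the counters of alive vertices change, and $d_{t+1}\le d_t$. Therefore
\[
 \Psi_{t+1}-\Psi_t\le\sum_{u\in A_t}\bigl(Q_{t+1}(u)-Q_t(u)\bigr)d_t(u)
 -\sum_{u\in A_t\setminus A_{t+1}}R_t(u).
\]
By \eqref{eq:rates}, the expected contribution of $u$ to the first sum is at most
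$R_t(u)d_t(u)/C$, and its expected contribution to the second is at least as large.
This proves the first claim.

Now consider the four terms of $\Phi$ in expectation. The first decreases by at least
$\Gamma_t/C$, by \eqref{eq:rates}. The second increases by at most
$K\Delta\cdot(8|E|/K^2)/C$, by (P2). The third increases by at most
$\Delta\Psi_t/(KC)$, by \eqref{eq:rates}. The fourth decreases by at least
$\Delta\Psi_t/(KC)$, by the first claim.
\end{proof}

\subsection{Choosing the sequence}

Let $\overline\Phi_t$ be the average of $\Phi_t$ over all choices of $c_t$, with
$c_1,\dots,c_{t-1}$ fixed. We call the sequence \emph{balanced} if
$\sum_{t=1}^\tau(\Phi_t-\overline\Phi_t)\le|E|$.

\begin{lemma}\label{lem:balanced}
There is a threshold tree in which every valid path spells out a balanced sequence.
\end{lemma}
\begin{proof}
We write $\Phi_t$ as a sum, over the $2|E|$ ordered pairs $(u,w)$ with $uw\in E$, of
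\[
 \phi_t(u,w)=\mathbf 1[u\in A_t]+K\cdot\mathbf 1[u\in A^\bot_t]+\frac{Q_t(u)}{K}
 +\frac{(\tau-t)\Delta}{KC}\,Q_t(u)\,\mathbf 1[uw\text{ is good and }w\in A_t].
\]
Each term lies in $[0,5K^2]$ and is a multiple of $1/(KC)$. Pad the list of pairs with
zero terms to a power of two, so that its length is less than $4|E|$.

The first $\tau\log C\le\Lambda$ bits of a path are the bits of $c_1,\dots,c_\tau$, and
at deeper nodes we set $f_\nu=0$. Consider a node $\nu$ that specifies
$c_1,\dots,c_{t-1}$ and a proper prefix of $c_t$. The argument $z$, of length
$b=\lceil4\log n\rceil$, selects an entry of the padded list and all the bits of $c_t$
after the next one. Its remaining bits are ignored. Let $\phi^{(i)}$ be the selected
term of $\Phi_t$ when the next bit is $i$, and put
\[
 f_\nu(z)=\frac{\phi^{(0)}-\phi^{(1)}}{5K^2}.
\]
By Lemma~\ref{lem:status}, this is computable in $O(K^7)\le\Lambda$ steps. An absolute
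constant $a$ suffices for the word size.

On a valid path, the chosen bit gives an average term that exceeds the average over
both choices by at most $5K^2/(2\Lambda)$. So fixing one bit raises the conditional
expectation of $\Phi_t$ by at most $10|E|/K^6$. Over all $\tau\log C$ bits this adds up
to at most $20|E|\log C/K\le|E|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
We compute the classes and find a balanced sequence by Lemma~\ref{lem:balanced}. An
item is output, if at all, at the first step that processes its class. So by
Lemma~\ref{lem:status} the output can be computed in one round, with $O(\Lambda)$ steps
per item. By Lemma~\ref{lem:partial} it is a partial solution. It remains to analyze its
residual graph $G'$.

We have $\Phi_0\le8|E|$. We sum Lemma~\ref{lem:drift} over all steps, and use that the
sequence is balanced and that $\Gamma_t$ never increases:
\[
 \Phi_\tau+\frac{\tau}{C}\,\Gamma_\tau
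 \le8|E|+\tau\cdot\frac{8\Delta|E|}{KC}+|E|\le25|E| .
\]
Thus $\Gamma_\tau\le25\Delta|E|/K$. Moreover, a dropped vertex $u$ is in $A^\bot_\tau$
or has counter $K^2$, so it contributes at least $K\deg(u)$ to $\Phi_\tau$. The dropped
vertices therefore have total degree at most $25|E|/K$.

Call an edge \emph{exceptional} if it is bad or has a dropped endpoint. By (P2) there
are at most $26|E|/K$ such edges. By Lemma~\ref{lem:partial}, every other edge of $G'$
is a good edge inside $A_\tau$.

Consider the vertices of degree above $\Delta/\sqrt K$ in $G'$. Those for which at
least half of the incident edges of $G'$ are exceptional have total degree at most
$104|E|/K$ in $G'$. Each of the others is alive and has $d_\tau(u)>\Delta/(2\sqrt K)$,
so their total degree is at most $2\sqrt K\,\Gamma_\tau/\Delta\le50|E|/\sqrt K$. The sum
of the two bounds is at most $60|E|/\sqrt K$.
\end{proof}

\subsection{The complete algorithm}\label{sec:together}

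\begin{alg}{\textsc{MaximalSolution}}\label{alg:main}
\begin{enumerate}[leftmargin=*]
\item While the remaining graph has an edge, perform the following \emph{pass}.
\begin{enumerate}
\item Mark all remaining vertices as active, and set $\Delta\gets n$.
\item While $\Delta\ge1$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:phase} to the subgraph induced by the active vertices. Add
the result to the solution, and replace the whole remaining graph by its residual graph.
\item Deactivate all vertices that have more than $\Delta/\sqrt K$ active neighbors.
Set $\Delta\gets\lfloor\Delta/\sqrt K\rfloor$.
\end{enumerate}
\end{enumerate}
\item For MIS, add all remaining vertices to the solution.
\end{enumerate}
\end{alg}

\begin{lemma}\label{lem:main}
Algorithm~\ref{alg:main} returns an MIS, or a maximal matching, after $O(1/\gamma^2)$
phases.
\end{lemma}
\begin{proof}
Each phase extends the solution inside its residual graph. The algorithm stops when
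that graph has no edges, so the result is maximal.

Within a pass, the active subgraph always has maximum degree at most $\Delta$. So a
pass has $O(1/\gamma)$ phases and ends with no edge between active vertices. Suppose
that the pass starts with $m'$ edges. Charge each surviving edge to the first phase
that deactivated one of its endpoints. It belongs to the residual graph of that phase,
so by Lemma~\ref{lem:phase} each phase is charged at most $60m'/\sqrt K$ edges. At most
$O(m'/(\gamma\sqrt K))\le m'/K^{1/3}$ edges survive the pass. Hence there are
$O(1/\gamma)$ passes.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:advice} and~\ref{thm:uniform}]
Run Algorithm~\ref{alg:main}. Solving each threshold tree by
Theorem~\ref{thm:tree}(ii) gives Theorem~\ref{thm:uniform}.

For Theorem~\ref{thm:advice}, take $\gamma\le\delta/9$. Every tree that can arise is
determined by a set of at most $m$ edges on $n$ vertices, a number $\Delta\le n$, and
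the choice of problem. So all these trees belong to one family, with $M=O(N\log n)$,
that depends only on $n$ and $m$. By Theorem~\ref{thm:tree}(i), the total space is
$O(N\Lambda^8\log n)=O(Nn^\delta)$.
\end{proof}

\section{Vertex Coloring and Edge Coloring}\label{sec:coloring}

We use Luby's reduction~\cite{luby}. Replace each vertex $v$ by a clique on the pairs
$(v,i)$, $i\in[\Delta+1]$, and join $(u,i)$ to $(v,i)$ for every edge $uv$. An MIS of
this graph contains exactly one pair for each $v$, and so defines a
$(\Delta+1)$-coloring. Applying the reduction to the line graph gives a
$(2\Delta-1)$-edge coloring. In both cases the new graph has at most $n^3$ vertices and
size $O(N\Delta^2)$, and it can be built in $O(1)$ rounds. Using
Theorems~\ref{thm:advice} and~\ref{thm:uniform} with $\epsilon/3$ and $\delta/3$, we
obtain the following.

\begin{corollary}
Let $\Delta\ge1$ be the maximum degree. A $(\Delta+1)$-vertex coloring and a
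$(2\Delta-1)$-edge coloring can be found deterministically in $O(1)$ rounds of \AMPC{}
with $O(n^\epsilon)$ space per machine. The total space is $n^{O(1)}$ for a uniform
algorithm, and $O(N\Delta^2n^\delta)$ with advice that depends on $n$, $m$ and $\Delta$.
\end{corollary}

\section{Conclusion and Open Problems}

We showed that a constant number of read-only rounds can replace polynomially many
successive approximate aggregations. As a consequence, MIS, maximal matching and the
two greedy coloring problems have deterministic constant-round \AMPC{} algorithms,
either with advice or with polynomial total space.

The main question left open is whether one algorithm can be uniform and use
$N^{1+\delta}$ total space. It would also be interesting to reach $N\polylog N$ total
space, even with advice, and to remove the factor $\Delta^2$ for coloring. Finally,
Theorem~\ref{thm:tree} may apply to other uses of conditional expectations whose
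potential can be evaluated locally.

\end{document}
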